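\documentclass[12pt,reqno,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sinc}{sinc}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\loss}{\mathcal{L}_{\Phi^{(n)}}(\theta)}
\newcommand{\lh}{\lambda^{(h)}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}

\title[A short proof of the error bound for SV-PINNs]{Local averages, aliasing, and a short proof of the error bound for stochastic variational physics-informed neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

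\begin{document}

\begin{abstract}
A stochastic variational physics-informed neural network (SV-PINN) estimates an $H^{-1}$ norm of its residual by pairing the residual with $N$ random test functions on a grid of spacing $h$. For $H^2$ residuals on the unit cube in dimension $d\le 3$, Marcondes proved that the squared norm is estimated with expected error $O(h^{2-d/2}+N^{-1/2})$. We give a short elementary proof of this theorem. After the residual is averaged around each grid point, its discrete sine coefficients are convex combinations of its exact ones, and Bessel's inequality compares the discrete and continuous norms. One integration by parts then removes the average. The argument has explicit constants and improves the rate to $O(h^2+N^{-1/2})$, which is optimal. For $C^2$ residuals it works in every dimension.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

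\subsection{Background}

Let $L$ be a second-order linear elliptic operator on a bounded domain $\Omega\subset\mathbb{R}^d$, and let $u_\theta$ be a neural network meant to approximate the solution of
\[
Lu=f \ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\]
The weak formulation measures the residual $R=Lu_\theta-f$ in $H^{-1}(\Omega)$. Marcondes \cite{M} introduced an equivalent norm $\norm{R}_\Phi$, the root mean square of $R$ applied to a random test function $\Phi$. An SV-PINN is trained with a computable version $\loss$ of $\norm{R}_\Phi^2$, which uses $N$ sampled test functions and $n^d$ grid points of spacing $h=1/(n+1)$.

The main theorem of that paper, \cite[Theorem~5.1]{M}, justifies this substitution. It states that, for $\Omega=(0,1)^d$ with $d\le3$ and $f,Lu_\theta\in H^2(\Omega)$,
\begin{equation}\label{old}
\mu\Big[\big|(nh)^{2d}\loss-\norm{R}_\Phi^2\big|\Big]\le C\,\big[h^{2-d/2}+N^{-1/2}\big]\,\norm{R}_{H^2}^2 ,
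\end{equation}
in which $\mu[\cdot]$ is the expectation over the test functions. Our purpose is to prove \eqref{old} by simpler means.

\subsection{Local averages and aliasing}

The work in \eqref{old} is deterministic: the sine coefficients of $R$ have to be compared with those computed from its grid values. On the grid, infinitely many frequencies produce the same function. These are called aliases, and formally a discrete coefficient is the sum of the exact coefficients of its aliases. Since $R$ need not vanish on $\partial\Omega$, this sum may fail to converge absolutely, as it does for $R=1$.

We therefore first replace $R$ by its average $\bar R$ against the tent function at each grid point. This puts weights in the sum which are nonnegative and add up to one. If $p_k$ is the weight of the frequency $k$ itself, then the single number $1-p_k$ controls both the error in the coefficient and the relative error in the eigenvalue. It is bounded using only
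\begin{equation}\label{trig}
\cos t\le\sinc t\coloneqq\frac{\sin t}{t}\le1,\qquad 0<t<\pi/2 .
\end{equation}
What remains is to check that $R-\bar R$ is of order $h^2$, which is a matter of calculus.

\subsection{Related work}

The only earlier proof of \eqref{old} that we know is the one in \cite[Section~5 and Appendix~B]{M}. It derives an error bound for the trapezoid rule from the Bramble--Hilbert lemma, and applies it to the product of $R$ with each eigenfunction, using that $H^2(\Omega)$ is an algebra. It then expands the discrete eigenvalues and estimates four sums over the frequencies. We keep from that proof the separation of bias and sampling error, the Gaussian variance computation and the one-line bound for the discarded frequencies. The rest is replaced.

Our tools are classical. Averaging the data against a tent function is a standard device for difference schemes with nonsmooth solutions; see Lazarov, Makarov and Samarskii \cite{LMS} and the monograph \cite{JS}. Estimates of the same kind as our two lemmas are familiar in that theory. The weights $p_k$ are the attenuation factors of piecewise linear interpolation, for which we refer to Gautschi \cite{G}. Fourier comparisons of discrete and continuous resolvents on $\mathbb{R}^d$ appear in \cite{NT,CGJ}, and aliasing of sine series is used for a one-dimensional Dirichlet problem in \cite{GZZ}. What we add is the short way in which these ideas combine to give \eqref{old} and its sharp form.

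The mean of the SV-PINN loss is also close to two earlier deterministic losses. Taylor, Pardo and Muga \cite{TPM} evaluate the $H^{-1}$ norm with discrete sine and cosine transforms, and \L{}o\'s et al.\ \cite{Los} use the inverse of a finite difference Laplacian.

\subsection{Main contributions}

We obtain the following.
\begin{itemize}
\item A self-contained proof of \eqref{old} under its original hypotheses. It does not use the Bramble--Hilbert lemma, the trapezoid error bound, multiplication in $H^2(\Omega)$ or eigenvalue expansions.
\item From the same proof, the optimal rate $h^2+N^{-1/2}$ with numerical constants (Theorem~\ref{main} and Remark~\ref{sharp}).
\item The same rate in all dimensions when the residual is $C^2$ (Corollary~\ref{highd}).
\end{itemize}

\subsection{Comments}

The gain of $h^{d/2}$ has a simple cause. In \cite{M}, the error at each of the $n^d$ frequencies is bounded in terms of the whole norm of $R$, and adding these bounds costs a factor $n^{d/2}$. Here the error at a frequency is bounded in terms of its own aliases. Different frequencies have disjoint sets of aliases, so nothing is lost in the sum.

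\subsection{Paper structure}

Section~\ref{SecDef} fixes notation, and Section~\ref{SecWeak} recalls the $\Phi$-norm and the loss. The whole proof of the error bound is in Section~\ref{SecMain}. Section~\ref{SecGen} treats higher dimensions, and Section~\ref{SecDis} discusses the scope of the result.

\section{Sobolev spaces and sine bases}\label{SecDef}

Let $\Omega$ be a bounded Lipschitz domain and write $\ip{\cdot}{\cdot}$ for the inner product of $L^2(\Omega)$. Let $\{\phi_k\}$ be an orthonormal basis of Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$. We use the norms
\[
\norm{R}_{H^2}^2=\sum_{|\alpha|\le2}\norm{D^\alpha R}_{L^2}^2,\qquad
\norm{R}_{-1}^2=\sum_k\frac{R(\phi_k)^2}{\lambda_k}
\]
on $H^2(\Omega)$ and $H^{-1}(\Omega)$. A function $R\in L^2(\Omega)$ acts by $R(\varphi)=\ip{R}{\varphi}$.

On $\Omega=(0,1)^d$ we index the eigenpairs by $k\in\N^d$, with $\N=\{1,2,\dots\}$:
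\[
\phi_k(x)=2^{d/2}\prod_{j=1}^d\sin(\pi k_jx_j),\qquad \lambda_k=\pi^2\sum_{j=1}^dk_j^2 .
\]
The same formula defines $\phi_k$ for $k\in\Z^d$. For $n\ge1$ and $h=1/(n+1)$, let $K=\{1,\dots,n\}^d$ and let $\Omega_h=hK$ be the grid. The functions $\phi_k$, $k\in K$, are an orthonormal basis of the functions on $\Omega_h$ for the inner product
\[
\ip{u}{v}_h=h^d\sum_{x\in\Omega_h}u(x)v(x),
\]
whose norm we denote by $\norm{\cdot}_h$. This is the orthogonality of the discrete sine transform. The corresponding eigenvalues of the finite difference Laplacian are
\begin{equation}\label{eig}
\lh_k=\frac4{h^2}\sum_{j=1}^d\sin^2t_j=\pi^2\sum_{j=1}^dk_j^2\sinc^2t_j,
\qquad t_j\coloneqq\frac{\pi k_jh}2\in\Big(0,\frac\pi2\Big).
\end{equation}

We need only two qualitative facts about $H^2(\Omega)$: the space $C^\infty(\overline\Omega)$ is dense in it, and point evaluations are continuous on it when $d\le3$. The second is already needed to define the loss.

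\section{The stochastically weak norm and the SV-PINN loss}\label{SecWeak}

Fix $\tau>0$ and independent random variables $w_k$ of mean zero and variance one. Following \cite{M}, for $R\in H^{-1}(\Omega)$ set
\[
\Phi^{(n)}=\tau\sum_{k=1}^n(1+\lambda_k)^{-1/2}w_k\phi_k,\qquad
\norm{R}_\Phi^2=\lim_{n\to\infty}\mu\big[R(\Phi^{(n)})^2\big].
\]
The next statement is the norm equivalence \cite[Proposition~3.3]{M}. We include its proof, which is the one given there, for completeness.

\begin{proposition}\label{equiv}
For $R\in H^{-1}(\Omega)$, the sequence $R(\Phi^{(n)})$ converges almost surely, and
\begin{equation}\label{Q}
\norm{R}_\Phi^2=\tau^2Q(R),\qquad Q(R)\coloneqq\sum_k\frac{R(\phi_k)^2}{1+\lambda_k}.
\end{equation}
Moreover, $\frac{\lambda_1}{1+\lambda_1}\norm{R}_{-1}^2\le Q(R)\le\norm{R}_{-1}^2$.
\end{proposition}

\begin{proof}
The inequalities hold term by term. The summands of $R(\Phi^{(n)})$ are independent and centred, and their variances are the terms of the convergent series $\tau^2Q(R)$. This gives \eqref{Q}. By Kolmogorov's theorem, a series of independent centred variables with summable variances converges almost surely.
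\end{proof}

For the rest of the paper, $\Omega=(0,1)^d$. The test functions of \cite[Section~5]{M} are independent copies $\varphi_1,\dots,\varphi_N$ of
\[
\Phi^{(h)}=\tau\sum_{k\in K}(1+\lh_k)^{-1/2}w_k\phi_k,
\]
in which the $w_k$ are now standard Gaussian. With $R=Lu_\theta-f$, the loss is
\[
\loss=\frac1N\sum_{i=1}^N\Big(\frac1{n^d}\sum_{x\in\Omega_h}R(x)\varphi_i(x)\Big)^2 .
\]

\section{Empirical approximation of the \texorpdfstring{$\Phi$}{Phi}-norm}\label{SecMain}

\begin{theorem}\label{main}
Let $d\le3$ and suppose that $R=Lu_\theta-f$ belongs to $H^2(\Omega)$. For all $n,N\ge1$,
\begin{equation}\label{new}
\mu\Big[\big|(nh)^{2d}\loss-\norm{R}_\Phi^2\big|\Big]\le19\,\tau^2h^2\norm{R}_{H^2}^2+\sqrt{2/N}\,\norm{R}_\Phi^2 .
\end{equation}
In particular, \eqref{old} holds with $C=19\tau^2$, and the left-hand side tends to zero as $N\to\infty$ and $h\to0$.
\end{theorem}

We begin with the law of the loss. For a function $v$ on the grid, put
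\[
Q_h(v)\coloneqq\sum_{k\in K}\frac{\ip{v}{\phi_k}_h^2}{1+\lh_k}.
\]
The variables $\ip{R}{\varphi_i}_h$ are independent centred Gaussians of variance $\tau^2Q_h(R)$. Hence
\begin{equation}\label{law}
(nh)^{2d}\loss=\frac1N\sum_{i=1}^N\ip{R}{\varphi_i}_h^2\quad\text{has the law of}\quad\tau^2Q_h(R)\,S,
\end{equation}
where $S$, the average of $N$ independent squared standard Gaussians, has mean $1$ and variance $2/N$.

To compare $Q_h(R)$ with $Q(R)$, let $B=(-1,1)^d$ and define the local average
\[
\bar R(x)\coloneqq\int_BR(x+hy)\Lambda(y)\,dy,\qquad\Lambda(y)\coloneqq\prod_{j=1}^d(1-|y_j|),\qquad x\in\Omega_h .
\]
Note that $x+hB\subset\Omega$ and $\int_B\Lambda=1$. We first make the comparison with $\bar R$ in place of the grid values of $R$.

\begin{lemma}\label{alias}
For every $d\ge1$ and $R\in L^2(\Omega)$,
\[
\norm{\bar R}_h\le\norm{R}_{L^2}\qquad\text{and}\qquad|Q_h(\bar R)-Q(R)|\le2h^2\norm{R}_{L^2}^2 .
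\]
\end{lemma}

\begin{proof}
For $k\in K$, let $[k]=k+2(n+1)\Z^d$. If $m\in[k]$, then $\phi_m=\phi_k$ on $\Omega_h$. A positive integer not divisible by $n+1$ is the absolute value of exactly one element of $\{1,\dots,n\}+2(n+1)\Z$. So, up to signs, the sine basis of $L^2(\Omega)$ consists of the $\phi_m$ with $m$ in the disjoint classes $[k]$, and of functions that vanish on $\Omega_h$.

Since $\int_{-1}^1(1-|s|)e^{i\omega s}\,ds=\sinc^2(\omega/2)$, averaging multiplies $\phi_m$ by
\[
p_m\coloneqq\prod_{j=1}^d\sinc^2(\pi m_jh/2).
\]
Write $a_m=\ip{R}{\phi_m}$. The functional $R\mapsto\bar R(x)$ is continuous on $L^2(\Omega)$, so we may average the sine series of $R$ term by term to get
\[
b_k\coloneqq\ip{\bar R}{\phi_k}_h=\sum_{m\in[k]}p_ma_m .
\]
Euler's identity $\sum_{\ell\in\Z}(t+\pi\ell)^{-2}=(\sin t)^{-2}$, applied in each coordinate, shows that $\sum_{m\in[k]}p_m=1$. Thus $b_k$ is a convex combination of the $a_m$, and with $\rho_k\coloneqq\sup_{m\in[k]}|a_m|$,
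\begin{equation}\label{convex}
|b_k|\le\rho_k,\qquad|b_k-a_k|\le2(1-p_k)\rho_k,\qquad\sum_{k\in K}\rho_k^2\le\norm{R}_{L^2}^2,
\end{equation}
the last by Bessel's inequality. As $\norm{\bar R}_h^2=\sum_{k\in K}b_k^2$, the first claim follows.

By \eqref{eig}, $p_k\lambda_k\le\lh_k\le\lambda_k$, so $r_k\coloneqq(1+\lh_k)/(1+\lambda_k)$ lies in $[p_k,1]$. By \eqref{trig},
\[
1-p_k\le\sum_{j=1}^d(1-\sinc^2t_j)\le\sum_{j=1}^d\sin^2t_j=\frac{h^2}4\lh_k .
\]
Together with \eqref{convex}, these give
\[
\left|\frac{b_k^2}{1+\lh_k}-\frac{a_k^2}{1+\lambda_k}\right|
\le\frac{|b_k^2-a_k^2|+(1-r_k)a_k^2}{1+\lh_k}
\le\frac{5(1-p_k)\rho_k^2}{1+\lh_k}\le\frac54h^2\rho_k^2 .
\]
The sum over $k\in K$ is at most $\frac54h^2\norm{R}_{L^2}^2$. The terms of $Q(R)$ with $k\in\N^d\setminus K$ have $\lambda_k\ge\pi^2/h^2$, so they add at most $\pi^{-2}h^2\norm{R}_{L^2}^2$.
\end{proof}

Next we remove the average.

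\begin{lemma}\label{average}
For $d\le3$ and $R\in H^2(\Omega)$, we have $\norm{R-\bar R}_h\le5h^2\norm{R}_{H^2}$.
\end{lemma}

\begin{proof}
By density, we may take $R\in C^2(\overline\Omega)$. Fix $x\in\Omega_h$ and let $F(t)=\int_BR(x+ty)\Lambda(y)\,dy$, so that $F(0)=R(x)$ and $F(h)=\bar R(x)$. We have $y_j\Lambda=-\partial_j\psi_j$, where
\[
\psi_j(y)=\Big(\int_{|y_j|}^1s(1-s)\,ds\Big)\prod_{i\ne j}(1-|y_i|)
\]
vanishes on $\partial B$ and takes values in $[0,1/6]$. Integration by parts gives
\begin{equation}\label{parts}
F'(t)=\sum_{j=1}^d\int_B(\partial_jR)(x+ty)\,y_j\Lambda(y)\,dy
=t\sum_{j=1}^d\int_B(\partial_j^2R)(x+ty)\,\psi_j(y)\,dy .
\end{equation}
Let $g=\sum_j|\partial_j^2R|$. By Cauchy--Schwarz, $|F'(t)|\le\frac16\,2^{d/2}\,t^{1-d/2}\norm{g}_{L^2(x+hB)}$ for $0<t\le h$. Since $d\le3$, we have $\int_0^ht^{1-d/2}\,dt\le2h^{2-d/2}$, and therefore
\[
h^d|R(x)-\bar R(x)|^2\le\frac{2^d}9\,h^4\norm{g}_{L^2(x+hB)}^2 .
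\]
Each point lies in at most $2^d$ of the cubes $x+hB$. Summing over $x$ yields
\[
\norm{R-\bar R}_h\le\frac{2^d}3h^2\norm{g}_{L^2}\le\frac{2^d\sqrt d}3h^2\norm{R}_{H^2}\le5h^2\norm{R}_{H^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Factoring each difference of squares and applying Cauchy--Schwarz, we see that $|Q_h(u)-Q_h(v)|\le\norm{u-v}_h\norm{u+v}_h$. With $\delta=\norm{R-\bar R}_h$, Lemma~\ref{alias} then gives
\begin{equation}\label{bias}
|Q_h(R)-Q(R)|\le\delta\,\big(\delta+2\norm{R}_{L^2}\big)+2h^2\norm{R}_{L^2}^2 .
\end{equation}
By Lemma~\ref{average} and $h\le1/2$, this is at most $[5(\frac54+2)+2]\,h^2\norm{R}_{H^2}^2\le19h^2\norm{R}_{H^2}^2$. Moreover, since $\mu[S]=1$ and $\mu[|S-1|]\le\sqrt{2/N}$,
\begin{equation}\label{sampling}
\mu\big[|Q_h(R)S-Q(R)|\big]\le|Q_h(R)-Q(R)|+\sqrt{2/N}\,Q(R).
\end{equation}
Multiplying by $\tau^2$ and using \eqref{Q} and \eqref{law} proves \eqref{new}. Finally, \eqref{old} follows from $h^2\le h^{2-d/2}$ and $\norm{R}_\Phi\le\tau\norm{R}_{L^2}$.
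\end{proof}

\begin{remark}\label{sharp}
Neither exponent in \eqref{new} can be improved. Take $R=\phi_k$ with $k=(1,\dots,1)$, so that $Q_h(R)=(1+\lh_k)^{-1}\ge Q(R)=(1+d\pi^2)^{-1}$. Let $E$ be the left-hand side of \eqref{sampling}. By Jensen's inequality and \eqref{eig},
\[
E\ge Q_h(R)-Q(R)\ge\frac{d\pi^2\big(1-\sinc^2(\pi h/2)\big)}{(1+d\pi^2)^2}\ge c\,h^2,
\]
with $c>0$ depending only on $d$. The triangle inequality then gives
\[
Q_h(R)\,\mu[|S-1|]\le E+Q_h(R)-Q(R)\le2E .
\]
By the central limit theorem and the bounded second moment of $\sqrt N(S-1)$, the positive numbers $\sqrt N\,\mu[|S-1|]$ converge to $2/\sqrt\pi$. Hence, after decreasing $c$, we have $E\ge c\,(h^2+N^{-1/2})$ for all $n$ and $N$.
\end{remark}

\section{Generalisations and extensions}\label{SecGen}

The restriction $d\le3$ entered the estimates only through Lemma~\ref{average}. For $d\ge4$ an $H^2$ function need not have point values, so a different hypothesis is necessary. Higher-order quadrature is proposed for this range in \cite[Remark~5.4]{M}. For $C^2$ residuals, the loss converges without any change.

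\begin{corollary}\label{highd}
Let $d\ge1$ and $R=Lu_\theta-f\in C^2(\overline\Omega)$, and put $M=\norm{R}_{L^2}+\sum_j\norm{\partial_j^2R}_{L^\infty}$. Then
\[
\mu\Big[\big|(nh)^{2d}\loss-\norm{R}_\Phi^2\big|\Big]\le3\tau^2h^2M^2+\sqrt{2/N}\,\norm{R}_\Phi^2 .
\]
\end{corollary}

\begin{proof}
The relations \eqref{law}, \eqref{parts}, \eqref{bias} and \eqref{sampling} hold in every dimension. Since $\int_B\psi_j=1/6$, \eqref{parts} gives $|F'(t)|\le tM/6$, so $\delta\le h^2M/12$. The right-hand side of \eqref{bias} is then at most $3h^2M^2$, and we conclude by \eqref{sampling}.
\end{proof}

\section{Discussion}\label{SecDis}

The proof shows what the regularity of the residual is used for. By Lemma~\ref{alias}, truncating the frequencies and discretising the Laplacian cost $O(h^2)$ for any locally averaged $L^2$ residual, with a constant independent of the dimension. Derivatives of $R$ are needed only because the loss reads point values. In particular, the roughness of the random test functions does not lower the rate.

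\subsection{Limitations}

Like \eqref{old}, Theorem~\ref{main} concerns a parameter $\theta$ that is fixed independently of the test functions, so it does not by itself bound the error of a trained network. The aliasing argument also depends on the sine basis and the uniform grid.

\subsection{Future research}

The bound \eqref{bias} is deterministic, and it is uniform over any family of residuals that is bounded in $H^2(\Omega)$. For such families, the problem raised in \cite[Section~5.1]{M} of an estimate uniform in $\theta$ therefore concerns only the sampling error. We do not address it here.

\end{document}
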